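\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Realization of Every Rational Polytope as a Set of Optimal Smoothing Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the set of optimal windows can look like when a weighted moving average is fitted to a signal by least squares over the symmetric tapered windows. We show that it can be any rational polytope, up to affine isomorphism. A polytope whose constraint matrix has size $s$ is realized by a signal of length $O(s^{1+\epsilon})$ with integer autocorrelation, and linear length is necessary in general. It follows that finding an optimal window with the fewest steps is NP-hard. We also construct integer signals of length $N$ on which Wolfe's projection method, with its original rules, performs $2^{N^{1-\epsilon}}$ major cycles, whereas no signal requires more than $2^{N/2}$.
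\end{abstract}

\section{Introduction}

A weighted moving average replaces each sample of a signal by a convex combination of its neighbors. It is one of the most common ways to suppress noise, and its behavior is governed by the window of weights, which is usually taken from a short list of tapered shapes \cite{simonoff,wand}. Gokcesu and Gokcesu \cite{gokcesu} instead fit the whole window to the signal. They minimize the squared error over the symmetric tapered windows with zero center weight, and reduce this task to projecting the origin onto a polytope. Their closed-form solutions assume an invertible matrix, which makes the optimum unique. For the general case, they point to Wolfe's method \cite{wolfe}.

The projection problems that arise in this way are very special. A signal of length $2K+1$ gives $K$ points, whose $K(K+1)/2$ inner products are all determined by $K$ values of the power spectrum. The feasible windows form a simplex that does not depend on the signal. One may therefore expect that ties between windows have a simple form, and that Wolfe's method is fast on these instances.

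For freely chosen points, the method can be slow. De Loera, Haddock and Rademacher \cite{dhr} proved an exponential lower bound for the variant that inserts the improving point of least norm. Disser and Mosis \cite{disser} showed that the method generalizes the simplex method, and obtained a lower bound for Wolfe's original insertion rule. On the other hand, the closely related method of Lawson and Hanson \cite{lawson} has an iteration bound that is polynomial in the dimension and in condition measures of the data \cite{fkv}. None of these results determines what happens when the points come from a signal.

Special families of polytopes sometimes turn out to contain all others. The closest result to ours is the theorem of De Loera and Onn \cite{onn} that every rational polytope is a polytope of nonnegative three-way tables with prescribed line sums. Line sums are known to be related to linear dependencies among roots of unity \cite{martin,beck}. We use both ideas, including the doubling variables and the slack layer of \cite{onn}. However, the smoothing problem has no line sums to prescribe and no entries to forbid. Both have to be produced by the choice of a nonnegative spectrum.

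We show that this can be done with a signal of nearly linear length. The sets of optimal windows of signals with integer autocorrelation are, up to affine isomorphism, exactly the nonempty rational polytopes (Theorem~\ref{thm:main}). We then place a Klee--Minty cube \cite{klee} among the windows and make Wolfe's method traverse at least half of it. Its worst-case number of major cycles on signals of length $N$ is thus $2^{N^{1-o(1)}}$ along a sequence of lengths (Theorem~\ref{thm:wolfe}).

\section{Preliminaries}
\subsection{Problem Definition}
We use the setting of \cite{gokcesu}. Let $N=2K+1$, and index all sequences cyclically modulo $N$. A real signal $\bs y$ has the autocorrelation $r_k=\sum_n y_ny_{n+k}$ and the autocorrelation matrix $\bs R=(r_{k-l})_{k,l}$. The class $\W$ consists of the windows with
\begin{align*}
w_0=0,\quad w_{-k}=w_k,\quad w_1\geq\dots\geq w_K\geq0,\quad \textstyle\sum_kw_k=1.
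\end{align*}
With $\bs\delta_k$ denoting the unit impulse at $k$, the loss is
\begin{align}
L(\bs w)&=\sum_n\Big(y_n-\sum_kw_ky_{n+k}\Big)^2\nonumber\\
&=(\bs\delta_0-\bs w)^T\bs R(\bs\delta_0-\bs w).\label{eq:loss}
\end{align}
Our object of study is the set $\W^*$ of minimizers of $L$ over $\W$.

The class $\W$ is a simplex. Its vertices are the rectangles $\bs v_1,\dots,\bs v_K$, where $\bs v_k$ equals $1/(2k)$ at the lags $\pm1,\dots,\pm k$ and zero elsewhere. We write
\begin{align}
\bs{Sa}=\sum_{k=1}^K2k\,a_k\bs v_k .
\end{align}
Every window is uniquely $\bs{Sa}$ with $\bs a\succeq\bs0$ and $\sum_k2ka_k=1$. Its \emph{steps} are the numbers $a_k=w_k-w_{k+1}$ for $k<K$, and $a_K=w_K$.

We denote cyclic convolution by $*$ and the Fourier transform by $\hat u_j=\sum_ku_ke^{-2\pi \mathrm{i}jk/N}$. The eigenvalues of $\bs R$ are $\hat r_j=|\hat y_j|^2$.

\subsection{Optimal Windows and Non-unique Solutions}
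We first record the evident restrictions on $\W^*$.

\begin{proposition}\label{prop:basic}
The set $\W^*$ is a nonempty polytope with at most $K$ facets. If $\bs r$ is rational, so is $\W^*$. If in addition $N$ is prime and $\bs y$ is not constant, then $\W^*$ is a single point.
\begin{proof}
Fix $\bs w^*\in\W^*$. The loss is a strictly convex function of $\bs R^{1/2}\bs w$, so
\begin{align*}
\W^*=\{\bs w\in\W:\bs R(\bs w-\bs w^*)=\bs0\},
\end{align*}
which is an affine section of a simplex with $K$ vertices. Once the set of nonzero steps is fixed, the optimality conditions are linear equations and inequalities. Hence $\bs w^*$ can be taken rational when $\bs r$ is. For prime $N$ and rational $\bs r$, the numbers $\hat r_j$ with $j\neq0$ are Galois conjugates, so none vanishes unless $\bs y$ is constant. Then $\bs w-\bs w^*$ is constant, and it is zero at lag $0$.
\end{proof}
\end{proposition}

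\begin{remark}
Ties do occur for composite lengths. Let $N=15$ and let $\bs y$ repeat the pattern $(2,-1,-1)$. Then $\bs v_k*\bs y=\mu_k\bs y$ with $\mu_k=\frac1k\sum_{n=1}^k\cos(2\pi n/3)\leq0$, and equality holds exactly when $3$ divides $k$. Thus $\W^*$ is the segment from $\bs v_3$ to $\bs v_6$.
\end{remark}

The next section shows that every rational polytope occurs in place of this segment.

\section{Polytope Realization}
\subsection{Signals with a Prescribed Gradient}
We design the gradient of the loss first and recover the signal from it.

\begin{definition}
A real even sequence $\bs\phi$ is admissible if $\hat\phi_0=0$ and $\hat\phi_j\geq0$ for all $j$. Its partial sums are $\Phi_k=\phi_1+\dots+\phi_k$, so that $\bs\phi^T\bs v_k=\Phi_k/k$.
\end{definition}

The denominator in the following spectrum is that of a conditional autoregression \cite{besag}.

\begin{lemma}\label{lem:signal}
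Let $\bs\phi$ be admissible and $\bs w^\circ\in\W$. There is a real signal with $\hat r_0=0$ and
\begin{align}
\hat r_j=\hat\phi_j/(1-\hat w^\circ_j),\qquad j\neq0.\label{eq:spectrum}
\end{align}
For every $\bs u\in\RR^N$, it satisfies
\begin{align}
L(\bs w^\circ+\bs u)=L(\bs w^\circ)-2\bs\phi^T\bs u+\bs u^T\bs{Ru},\label{eq:expand}
\end{align}
and $\bs{Ru}=\bs0$ if and only if $\bs\phi*\bs u=\bs0$. If $\bs\phi$ and $\bs w^\circ$ are rational, so is $\bs r$.
\begin{proof}
For $j\neq0$, we have $1-\hat w^\circ_j=\sum_kw^\circ_k(1-\cos(2\pi jk/N))>0$, because $w_1^\circ>0$. So \eqref{eq:spectrum} is even and nonnegative, and $\hat y_j=\sqrt{\hat r_j}$ defines a real signal. The sequence $\bs r$ is the unique solution of the linear system
\begin{align}
(\bs\delta_0-\bs w^\circ)*\bs r=\bs\phi,\qquad\textstyle\sum_kr_k=0.\label{eq:system}
\end{align}
This gives the rationality claim and $\bs R(\bs\delta_0-\bs w^\circ)=\bs\phi$, so \eqref{eq:expand} follows from \eqref{eq:loss}. Finally, $\hat{\bs r}$ and $\hat{\bs\phi}$ have the same zeros.
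\end{proof}
\end{lemma}

The linear term of \eqref{eq:expand} will select a face of $\W$, and the quadratic term will impose equations on that face. Periodic sequences serve both purposes.

\begin{lemma}\label{lem:periodic}
Let $q=2h+1\geq5$ divide $N$, and let $c_1,\dots,c_{h-1}\in\{-1,0,1\}$. There is an admissible integer sequence $\bs\phi$ such that:
\begin{itemize}
\item $\hat\phi_j>0$ exactly when $j$ is a nonzero multiple of $N/q$ modulo $N$;
\item $\Phi_k$ has period $q$, with $\Phi_0=0$, $\Phi_k=c_k$ for $1\leq k<h$, and $\Phi_k<0$ for $h\leq k<q$.
\end{itemize}
\begin{proof}
Extend periodically the following even sequence, whose indices are taken modulo $q$:
\begin{align*}
&q^3(2\bs\delta_0-\bs\delta_h-\bs\delta_{-h})\\
&\quad+\sum_{k=1}^{h-1}c_k(\bs\delta_k+\bs\delta_{-k}-\bs\delta_{k+1}-\bs\delta_{-k-1}).
\end{align*}
Its sum is zero. Since $h$ is a unit modulo $q$, the length-$q$ transform of the first term is at least $4q^3\sin^2(\pi/q)\geq16q$ at every nonzero frequency. The transform of the rest has modulus less than $2q$. This proves the first claim.

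On $1,\dots,q-1$, the partial sums of the first term are $0$ before $h$, $-q^3$ at $h$, and $-2q^3$ after $h$. The $k$th summand adds $c_k$ to the partial sum at $k$, subtracts $c_k$ from the one at $q-k-1>h$, and changes no other. This proves the second claim.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:fold}
Let $\bs\phi$ be as in Lemma~\ref{lem:periodic}, and let $\bs\alpha\in\RR^K$ be supported on lags whose residues modulo $q$ lie in $\{1,\dots,h-1\}$. Then $\bs\phi*\bs{S\alpha}=\bs0$ if and only if $\bs\alpha$ sums to zero on every residue class modulo $q$.
\begin{proof}
Fold $\bs{S\alpha}$ by adding its entries within each residue class. By Lemma~\ref{lem:periodic}, $\bs\phi*\bs{S\alpha}=\bs0$ if and only if the folded sequence is constant. If $k$ has residue $\rho$, then $2k\bs v_k$ folds to the constant $2\lfloor k/q\rfloor$ plus the indicator of $\{\pm1,\dots,\pm\rho\}$. These indicators, for $1\leq\rho<h$, and the constant sequence are linearly independent.
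\end{proof}
\end{lemma}

\subsection{Linear Equations as Line Sums}
Under the Chinese remainder theorem, residue classes become lines of a multiway table. We therefore encode linear equations as line sums. Fix an integer $D\geq4$. Implied constants may depend on $D$.

\begin{definition}
A ternary system is a system of homogeneous linear equations, each with at most three terms of the form $\pm\xi_v$, with repetitions allowed. Its size is the total number of its variables and equations.

A table is a finite set of words of length $D$, called cells. A line in direction $l$ is the set of cells that give the same word, its stem, when position $l$ is erased. A function on the table is balanced if it sums to zero on every line.

A table represents a ternary system if its cells carry labels $\pm\xi_v$, every label $+\xi_v$ occurs, and the balanced functions are exactly the evaluations of the labels at solutions of the system.
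\end{definition}

\begin{lemma}\label{lem:table}
A ternary system of size $s$ is represented by a table with $O(s)$ cells in which each letter occurs in at most $\Delta=4\cdot2^D$ cells.
\begin{proof}
Replace each variable that occurs more than once by one copy per occurrence, and link consecutive copies by equations $\xi'-\xi''=0$. It suffices to represent the new system. Its size is $O(s)$, and each variable occurs at most three times, in distinct equations.

Introduce letters $0_v,1_v$ for each variable $v$ and a letter $\star_e$ for each equation $e$. Give each word in the cube $\{0_v,1_v\}^D$ the sign $(-1)^j$, where $j$ counts its letters $1_v$. For each occurrence of $v$, with coefficient $\sigma=\pm1$, choose a word of sign $\sigma$ in this cube, called a \emph{port}. The ports can be chosen distinct and pairwise nonadjacent. Indeed, words of equal sign are nonadjacent. For mixed signs, we can choose among $0000$, $1110$ and $1101$, padded with zeros, after flipping the first bit of all three if necessary.

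If the port $\pi$ belongs to an occurrence in $e$, its \emph{wire} is the cube $\prod_{l}\{\pi_l,\star_e\}$ with the two corners $\pi$ and $\star_e\cdots\star_e$ removed. The table consists of the wires and of the variable cubes with their ports removed. Its nonempty lines are of three kinds.
\begin{enumerate}
\item The stem contains both $\star_e$ and a letter of $v$. The line then consists of two adjacent cells of one wire, and every such pair is a line.
\item The stem contains only letters of $v$, so it defines an edge of the cube of $v$. If neither end is a port, the line consists of the two ends. If one end is a port $\pi$, the line consists of the other end and one neighbor of $\pi$ in its wire.
\item The stem contains only $\star_e$. The line then has one cell in each wire of $e$, and that cell has $D-1$ letters $\star_e$.
\end{enumerate}

The graph of a $D$-cube is $D$-connected, so it stays connected when at most three vertices are removed. Hence the lines of the first two kinds sum to zero exactly when there are numbers $\xi_v$ such that:
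\begin{itemize}
\item each cell in the cube of $v$ has the value $\xi_v$ times its sign;
\item in the wire of an occurrence $\sigma\xi_v$, each cell with $j$ letters $\star_e$ has the value $(-1)^{j-1}\sigma\xi_v$.
\end{itemize}
We take these expressions as the labels. A line of the third kind then sums to $(-1)^D$ times the left side of equation $e$. Each variable cube retains a cell of positive sign, since $2^{D-1}>3$. Each letter occurs in at most four cubes.
\end{proof}
\end{lemma}

The signal length will be about the $D$th power of the alphabet size. We shrink the alphabet by a coloring of the type studied in \cite{bosek}.

\begin{lemma}\label{lem:hash}
A ternary system of size $s$ is represented by a table in $\{1,\dots,m\}^D$ with $m=O(s^{1/(D-1)})$.
\begin{proof}
Take the table of Lemma~\ref{lem:table}, with $t=O(s)$ cells. For each position $l$ and letter $\gamma$, choose $f_l(\gamma)\in\{1,\dots,m\}$ uniformly and independently, and apply $f_l$ in position $l$ of each cell. For each pair of distinct stems in the same direction, consider the event that their images coincide. If no such event occurs, distinct cells stay distinct and the lines are unchanged.

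A given random variable $f_l(\gamma)$ enters at most $D\Delta$ stems. Each stem has at most $t$ partners that differ from it in every position, and each of those events has probability $m^{1-D}$. It has at most $D\Delta$ other partners, since they share a letter with it, and each of those events has probability at most $1/m$. So the events involving $f_l(\gamma)$ have total probability at most
\begin{align*}
D\Delta\left(tm^{1-D}+D\Delta/m\right)\leq1/(8D)
\end{align*}
for a suitable $m=O(t^{1/(D-1)})$. Each event involves fewer than $2D$ variables. Thus the events that share a variable with a given event, itself included, have total probability at most $1/4$. Under this condition, all events can be avoided by the Lov\'asz local lemma \cite[Lemma 5.1.1]{alon}, applied with weights equal to twice the probabilities.
\end{proof}
\end{lemma}

\subsection{Placement of the Table on the Lags}
Lemmas~\ref{lem:periodic} and~\ref{lem:fold} apply only to residues in the lower half of a period. We have to place the table so that this holds for all moduli at once, and so that the selected face contains no other lags.

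\begin{lemma}\label{lem:embed}
For a ternary system of size $s$, there are an odd length $N=3q_0=O(s^{D/(D-1)})$, an admissible integer sequence $\bs\phi$, and a set of lags $T=T_0\cup T_1$ with
\begin{align}
T_0\subset(0.25q_0,\,0.26q_0),\qquad T_1=T_0+q_0,\label{eq:layers}
\end{align}
whose elements carry labels $\pm\xi_v$, such that the following hold.
\begin{enumerate}
\item[(a)] $\Phi_k\leq0$ for $1\leq k\leq K$, with equality exactly on $T$.
\item[(b)] For $\bs\alpha\in\RR^T$, we have $\bs\phi*\bs{S\alpha}=\bs0$ if and only if $\bs\alpha$ is the vector $\bs\alpha(\bs\xi)$ of labels evaluated at a solution $\bs\xi$.
\item[(c)] Every label $+\xi_v$ occurs in $T_1$, and every solution satisfies $\sum_k\alpha_k(\bs\xi)=\sum_kk\alpha_k(\bs\xi)=0$.
\end{enumerate}
\begin{proof}
Take the table of Lemma~\ref{lem:hash}. Put $M=100D^2D!\,m$, $N_0=3$, and $N_l=1+lM$ for $1\leq l\leq D$. For $j,l\geq1$, we have $N_l\equiv1\pmod{12}$ and
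\begin{align}
lN_j-jN_l=l-j.\label{eq:bezout}
\end{align}
A prime dividing both $N_j$ and $N_l$, with $j\neq l$, would divide $l-j$ and hence $M$, which is impossible. So $N_0,\dots,N_D$ are odd and pairwise coprime. Let $N=N_0\cdots N_D=O(m^D)$ and $q_l=N/N_l$.

For a cell $(z_1,\dots,z_D)$ and a layer $z_0\in\{0,1\}$, define
\begin{align}
k(\bs z)=\frac{q_0+3}4+z_0q_0+\sum_{l=1}^Dl\,z_lq_l .
\end{align}
Let $T_{z_0}$ be the set of lags in layer $z_0$. A lag in $T_1$ gets the label of its cell, and a lag in $T_0$ gets the opposite label. Since $lz_lq_l/q_0\leq3m/M$, we have \eqref{eq:layers}.

Modulo $N_l$, the number $k(\bs z)$ is a constant plus a unit times $z_l$. Therefore the lags are distinct, and $k(\bs z)\equiv k(\bs z')\pmod{q_j}$ if and only if $\bs z$ and $\bs z'$ agree outside position $j$. For $j\geq1$, \eqref{eq:bezout} gives
\begin{align*}
\frac{k(\bs z)}{q_j}\equiv\frac1{12}+\frac{z_0}3+\frac3{4q_j}+\sum_{l=1}^D\frac{z_l(l-j)}{N_l}\pmod1 .
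\end{align*}
So the fractional part of $k(\bs z)/q_j$ is within $0.01$ of $1/12$ or $5/12$. Together with \eqref{eq:layers}, this shows that for each $0\leq j\leq D$, the set $I_j$ of residues of $T$ modulo $q_j$ lies in $\{1,\dots,(q_j-3)/2\}$.

Apply Lemma~\ref{lem:periodic} to each $q_j$, with $c_k=0$ on $I_j$ and $c_k=-1$ elsewhere, and let $\bs\phi$ be the sum of the $D+1$ sequences. Then $\Phi_k\leq0$, with equality exactly when the residue of $k$ modulo $q_j$ lies in $I_j\cup\{0\}$ for every $j$. As $K<3q_0/2$, the condition for $j=0$ leaves only $k\in T\cup\{q_0\}$. The condition for $j=1$ excludes $q_0$, since $q_0/q_1=N_1/3$ has fractional part $1/3$. This proves (a).

The $D+1$ summands have nonnegative transforms, so $\bs\phi*\bs{S\alpha}=\bs0$ if and only if the same holds for each summand. By Lemma~\ref{lem:fold}, the modulus $q_0$ requires opposite values in the two layers, and the other moduli require each layer to be balanced. This proves (b). Opposite layers give $\sum_k\alpha_k=0$ and $\sum_kk\alpha_k=q_0\sum_{k\in T_1}\alpha_k$. The last sum vanishes because the lines in one direction partition the table. This proves (c).
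\end{proof}
\end{lemma}

\subsection{The Set of Optimal Windows}
By introducing slack variables, every rational polytope can be written, up to affine isomorphism, as
\begin{align}
\mathcal P=\{\bs x\in\RR^d:\bs{Ax}=\bs b,\ \bs x\succeq\bs0\}\label{eq:P}
\end{align}
with integer $\bs A$ and $\bs b$. We measure the matrix by its sparse binary size $s=d+\sum_{i,j}\lceil\log_2(1+|A_{ij}|)\rceil$.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$, there is a constant $C_\epsilon$ with the following property. If $\mathcal P$ in \eqref{eq:P} is nonempty and bounded, then there are a real signal of odd length $N\leq C_\epsilon s^{1+\epsilon}$ with integer autocorrelation, lags $k_1,\dots,k_d$, and a number $Z>0$ such that
\begin{align*}
\bs w\mapsto Z\cdot(w_{k_i}-w_{k_i+1})_{i=1}^d
\end{align*}
is a bijection from $\W^*$ onto $\mathcal P$.
\begin{proof}
We first turn the equations $\sum_jA_{ij}\xi_j=0$ into a ternary system of size $O(s)$. Compute each product by Horner's rule in base two and add the products one at a time, with a new variable for each doubling, addition or subtraction. The new variables are linear functions of $\xi_1,\dots,\xi_d$, so we identify the solutions with $\ker\bs A$. Apply Lemma~\ref{lem:embed} with $D\geq\max\{4,1+1/\epsilon\}$, and let $k_i\in T_1$ carry the label $+\xi_i$.

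Fix a rational $\bs x^\circ\in\mathcal P$, and an integer $\Gamma$ greater than $|\alpha_k(\bs x-\bs x^\circ)|$ for all $k\in T$ and $\bs x\in\mathcal P$. Define $\bs a^\circ\in\RR^T$ by $a^\circ_{k_i}=x^\circ_i$ and by $a_k^\circ=\Gamma$ at the other lags of $T$. Put $Z=\sum_k2ka^\circ_k$ and $\bs w^\circ=\bs{Sa}^\circ/Z\in\W$, and take the signal of Lemma~\ref{lem:signal}.

For a window $\bs w=\bs{Sa}/Z$, identity \eqref{eq:expand} and Lemma~\ref{lem:embed}(a) give
\begin{align*}
L(\bs w)-L(\bs w^\circ)={}&\frac4Z\sum_{k\notin T}|\Phi_k|\,a_k\\
&+(\bs w-\bs w^\circ)^T\bs R(\bs w-\bs w^\circ).
\end{align*}
Both terms are nonnegative, so $\bs w$ is optimal if and only if both vanish. By (a) and (b), this means that $\bs a=\bs a^\circ+\bs\alpha(\bs\xi)$ for some $\bs\xi\in\ker\bs A$.

It remains to see which of these vectors give windows. By (c), they all satisfy $\sum_k2ka_k=Z$. The inequalities $a_{k_i}\geq0$ say that $\bs x^\circ+\bs\xi\in\mathcal P$. When they hold, the other entries on $T$ are positive by the choice of $\Gamma$. This is the claimed bijection. The autocorrelation is rational, and scaling the signal makes it integral.
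\end{proof}
\end{theorem}

\begin{remark}
Proposition~\ref{prop:basic} is the converse of Theorem~\ref{thm:main}. It also shows that the length is optimal up to the factor $s^\epsilon$. The standard simplex in $\RR^d$ has $s=2d$ and $d$ facets, so it requires $N>s$.
\end{remark}

A window with few nonzero steps can be applied with few running sums, so it is natural to break ties in its favor.

\begin{proposition}
Given an integer autocorrelation, it is NP-hard to find an optimal window with the fewest nonzero steps.
\begin{proof}
We use the standard reduction from exact cover by $3$-sets to sparse solutions \cite{natarajan}. Let $\bs A$ be the incidence matrix of $d$ triples on $3\nu$ elements, and let $\bs b$ be the all-one vector. Then $\mathcal P$ has a point with at most $\nu$ nonzero entries if and only if an exact cover exists. Linear programming finds a point $\bs x^\circ\in\mathcal P$ or shows that there is none. Run the construction with $D=4$ and $\Gamma=d+1$, numbering the letters injectively instead of using Lemma~\ref{lem:hash}. Then $N=O(s^4)$, and \eqref{eq:system} gives $\bs r$ in polynomial time. The window that corresponds to $\bs x\in\mathcal P$ has $|T|-d+|\{i:x_i\neq0\}|$ nonzero steps.
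\end{proof}
\end{proposition}

\section{Minimum Norm Iterations}
\subsection{Wolfe's Method}
The projection formulation of \cite{gokcesu} maps $\W$ affinely onto a polytope on which the squared norm equals $L$. We can therefore state Wolfe's method directly for windows.

\begin{definition}
The method keeps a window $\bs w$ that is a convex combination of a set of active vertices. It starts from the vertex of least loss. A major cycle chooses the $j$ that minimizes $\nabla L(\bs w)^T(\bs v_j-\bs w)$. The method stops if this number is nonnegative, and otherwise activates $\bs v_j$. It then computes the target, which is the minimizer of $L$ on the affine hull of the active vertices. If all coefficients of the target are positive, $\bs w$ moves to the target and the cycle ends. Otherwise, $\bs w$ moves toward the target until a coefficient drops to zero, that vertex is deactivated, and the target is recomputed.
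\end{definition}

The loss decreases strictly in each major cycle, so no two cycles end with the same active set. Hence there are at most $2^K<2^{N/2}$ of them.

As in \cite{disser}, our lower bound comes from simplex pivots. A further difficulty here is that we cannot choose the inner products freely, so we do not control where the method first reaches the embedded polytope. We will show that this point is unaffected by a small linear objective, and choose the objective afterward.

\subsection{A Deformed Cube}
Fix $d\geq1$ and consider the ternary system
\begin{align}
\zeta_i=\xi_i+\xi_i,\qquad\lambda_i^{\pm}=\pm\xi_i-\zeta_{i-1},\qquad1\leq i\leq d,\label{eq:km}
\end{align}
where $\xi_0$ and $\zeta_0$ stand for zero. Its solutions are parametrized by $\bs\xi\in\RR^d$. Apply Lemma~\ref{lem:embed}. Let $k_i^\pm\in T_1$ carry the label $\lambda_i^\pm$, and let $k^*\in T_1$ carry $\xi_d$. Fix a lag $o\in T_0$, put $J=T\setminus\{o\}$, and define
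\begin{align}
U=\{(2k\,\alpha_k(\bs\xi))_{k\in J}:\bs\xi\in\RR^d\}.
\end{align}
Choose $b_k\in(5^i,5^i+1)$ for $k=k_i^\pm$, and $b_k\in(5^{d+1},5^{d+1}+1)$ for all other $k\in J$. Put $x_k^\circ=2kb_k$ and
\begin{align}
\mathcal C=\{\bs x\in\bs x^\circ+U:\bs x\succeq\bs0\}.
\end{align}
This is a Klee--Minty cube \cite{klee}.

\begin{lemma}\label{lem:cube}
The polytope $\mathcal C$ has the following properties.
\begin{enumerate}
\item[(a)] Its vertices correspond to $\bs\sigma\in\{\pm1\}^d$. The zero coordinates of vertex $\bs\sigma$ are exactly $k_1^{\sigma_1},\dots,k_d^{\sigma_d}$.
\item[(b)] On the edge from $\bs\sigma$ that flips $\sigma_i$, a unit increase of $x_k$, where $k=k_i^{\sigma_i}$, changes $\xi_d$ by $2^{d-i}\sigma_i\cdots\sigma_d/(2k)$.
\item[(c)] A nonzero vector of $U$ with inclusion-minimal support has no two nonzero entries of equal modulus.
\end{enumerate}
\begin{proof}
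The constraints at $k_i^\pm$ read
\begin{align*}
2\xi_{i-1}-b_{k_i^+}\leq\xi_i\leq b_{k_i^-}-2\xi_{i-1}.
\end{align*}
By induction, they imply $|\xi_i|\leq2\cdot5^i$, and the interval has length greater than $2\cdot5^i-8\cdot5^{i-1}>0$. All labels then have modulus less than $5^{d+1}$, so the other coordinates are positive. A vertex is thus a choice of one endpoint for each $i$, which proves (a). On the edge in (b), $\xi_1,\dots,\xi_{i-1}$ are fixed, $\xi_i$ changes by $\sigma_i/(2k)$, and each later $\xi_l$ changes by $2\sigma_l$ times the change in $\xi_{l-1}$.

For (c), let $\bs\xi$ give a vector of minimal support. After its first nonzero coordinate, we must have $\xi_i\in\{0,\pm2\xi_{i-1}\}$. Otherwise, $\xi_i$ and $\lambda_i^\pm$ would all be nonzero, and setting $\xi_1,\dots,\xi_{i-1}$ to zero would shrink the support. Hence the moduli of any two nonzero variables in \eqref{eq:km} have a ratio that is an integer power of two. Entries of equal modulus at lags $k<k'$ would then make $k'/k$ a power of two. By \eqref{eq:layers}, this ratio lies in $(1,1.04)$ or in $(4.8,5.04)$.
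\end{proof}
\end{lemma}

\subsection{Reduction to an Orthant}
We now define the signal. For $\bs x\in\RR^J$, let $\bs{Ex}=\sum_{k\in J}x_k(\bs v_k-\bs v_o)$. Given a sign $\theta=\pm1$, Lemma~\ref{lem:periodic} with $q=N$ gives an admissible integer sequence $\bs\psi$ whose partial sums are $-\theta$ at $k^*$ and zero on the rest of $T$. Its transform is positive at all nonzero frequencies. For small $\eta>0$, we take the signal of Lemma~\ref{lem:signal} for the sequence and window
\begin{align}
\bs\phi+\eta^2\bs\psi,\qquad\bs w^\circ=\bs v_o+\eta\bs{Ex}^\circ.\label{eq:hard}
\end{align}
By \eqref{eq:expand}, $L(\bs v_o+\eta\bs{Ex})=L(\bs w^\circ)+\eta^2F_\eta(\bs x)$, where
\begin{align}
F_\eta(\bs x)={}&(\bs x-\bs x^\circ)^T(\bs H_\eta+\eta^2\bs H'_\eta)(\bs x-\bs x^\circ)\nonumber\\
&+\eta\,\bs c^T(\bs x-\bs x^\circ)\label{eq:F}
\end{align}
and $\bs c^T\bs x=2\theta x_{k^*}/k^*$. Here $\bs H_\eta$ and $\bs H'_\eta$ are the matrices $\bs E^T\bs{RE}$ obtained from \eqref{eq:spectrum} with the numerators $\hat{\bs\phi}$ and $\hat{\bs\psi}$, respectively. Both are continuous at $\eta=0$, and $\bs H'_\eta$ is positive definite. By Lemma~\ref{lem:embed}(b) and (c),
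\begin{align}
\ker\bs H_\eta=U\qquad\text{for all small }\eta\geq0.\label{eq:kernel}
\end{align}
The limit $F_0$ does not depend on $\theta$.

The \emph{reduced method} applies Wolfe's rules on the orthant. It starts from $\bs x=\bs0$ with the active set $B=\emptyset$, activates the coordinate with the most negative partial derivative, and takes the minimizer on the coordinate subspace $\RR^B$ as its target. This is the method of Lawson and Hanson \cite{lawson}.

\begin{lemma}\label{lem:reduce}
Fix a bounded subset of $\RR^J$. For small $\eta$, Wolfe's method starts from $\bs v_o$. Under the map $\bs x\mapsto\bs v_o+\eta\bs{Ex}$, it follows the reduced method for $F_\eta$ as long as the path of the latter stays in that subset.
\begin{proof}
At $\eta=0$, identity \eqref{eq:expand} gives
\begin{align*}
L(\bs v_k)-L(\bs v_o)=-2\Phi_k/k+(\bs v_k-\bs v_o)^T\bs R(\bs v_k-\bs v_o).
\end{align*}
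The first term is positive for $k\notin T$. The second is positive for $k\in J$, because a nonzero $\bs\alpha(\bs\xi)$ has at least three nonzero entries by Lemma~\ref{lem:embed}(c). So $\bs v_o$ is the unique starting vertex for small $\eta$.

While $\bs x$ is bounded, the coefficient of $\bs v_o$ is $1-O(\eta)$, so this vertex stays active. The quantity minimized at the start of a major cycle therefore equals $\nabla L(\bs w)^T(\bs v_k-\bs v_o)$. For $k\notin T$, it is $-2\Phi_k/k+O(\eta)>0$. For $k\in J$, it is $\eta\,\partial_kF_\eta(\bs x)$. The two methods thus activate the same index and have corresponding targets.
\end{proof}
\end{lemma}

\subsection{The Number of Major Cycles}
Call $B\subseteq J$ \emph{independent} if $U\cap\RR^B=\{\bs0\}$. For such $B$, the minimizer of $F_0$ on $\RR^B$ is $\bs x^B=\bs\Pi_B\bs x^\circ$, where $\bs\Pi_B$ is the $\bs H_0$-orthogonal projection onto $\RR^B$. The minimizer of $F_\eta$ on $\RR^B$ tends to $\bs x^B$ as $\eta\to0$. We write $\bs e_j$ for the unit vectors of $\RR^J$.

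\begin{lemma}\label{lem:first}
Suppose that $\bs x^\circ$ avoids a certain collection of $N^{O(N)}$ hyperplanes. Then there is a vertex of $\mathcal C$, the same for both signs $\theta$, such that for all small $\eta$ the reduced method for $F_\eta$ ends a major cycle with the support of that vertex as its active set. Its path until then is bounded uniformly in $\eta$.
\begin{proof}
Run the reduced method for $F_0$. If $j$ is activated at $\bs x^B$, the gradient is zero on $B$, nonzero at $j$, and orthogonal to $U$. So $B\cup\{j\}$ is independent, and by induction all active sets are independent. Since $F_0$ decreases strictly, the method stops at a minimizer on the orthant. This is a point of $\mathcal C$ with independent support, that is, a vertex. We exclude the three kinds of ties that could occur on the way.

First, a target $\bs x^B$ could have a zero coordinate in $B$. This is a nontrivial linear equation in $\bs x^\circ$, since $\bs\Pi_B$ is onto.

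Second, two indices $j,j'$ could tie for activation at $\bs x^B$. This means that $\bs u^T\bs H_0\bs x^\circ=0$ for $\bs u=(\bs I-\bs\Pi_B)(\bs e_j-\bs e_{j'})$, which is a nontrivial equation unless $\bs u\in U$. Since $B\cup\{j\}$ is independent, the vectors of $U$ supported on $B\cup\{j,j'\}$ span at most a line. So $\bs u\in U$ would have minimal support, and $u_j=1=-u_{j'}$ would contradict Lemma~\ref{lem:cube}(c).

Third, two coordinates could drop to zero together in the cycle that activates $j$ at $\bs x^B$. Let $B'\subseteq B$ be the indices of $B$ that are still active. The gradient vanishes on $B'$ at the target and, by induction, at the current point. The $j$th partial derivative stays negative until a target is reached. Hence the motion is in the direction $\bs g=(\bs I-\bs\Pi_{B'})\bs e_j$, which does not depend on $\bs x^\circ$, and $x_j$ increases. By induction on the deactivations, each current coordinate $x_k$ with $k\in B'$ equals $x^B_k$ plus a linear function of $(x^B_l)_{l\in B\setminus B'}$. This function is determined by $B$, $j$ and the order of the deactivations. A tie between $k$ and $k'$ requires $g_{k'}x_k=g_kx_{k'}$ with $g_k,g_{k'}<0$. That is a nontrivial linear equation in $\bs x^B$, and hence in $\bs x^\circ$.

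These equations are indexed by sets and ordered lists of lags, so there are $N^{O(N)}$ of them. If none holds, every decision before the final stop is made by a strict inequality. By continuity, the run for $F_\eta$ makes the same decisions for both signs and all small $\eta$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:pivot}
Let $B$ be the support of a vertex of $\mathcal C$. For $j\in J\setminus B$, let $\bs u^j\in U$ be the edge direction supported on $B\cup\{j\}$ with $u^j_j=1$. Suppose that $\bs c^T\bs u^j$ has a negative minimum, attained at a unique $j$. For small $\eta$, the major cycle for $F_\eta$ that starts with the active set $B$ ends with the support of the adjacent vertex in direction $\bs u^j$. Its path is bounded uniformly in $\eta$.
\begin{proof}
The cycle starts at the minimizer $\bs x$ of $F_\eta$ on $\RR^B$, which tends to the vertex. The gradient vanishes on $B$, so \eqref{eq:F} and \eqref{eq:kernel} give
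\begin{align*}
\partial_kF_\eta(\bs x)=\nabla F_\eta(\bs x)^T\bs u^k=\eta\,\bs c^T\bs u^k+O(\eta^2)
\end{align*}
for $k\in J\setminus B$. Thus $j$ is activated.

Let $\bs G=\bs H_\eta+\eta^2\bs H'_\eta$, and let $\bs g$ minimize $\bs g^T\bs{Gg}$ among the vectors supported on $B\cup\{j\}$ with $g_j=1$. Since $B$ is independent, $\bs g$ tends to $\bs u^j$. Moreover, $\bs g^T\bs{Gg}\leq(\bs u^j)^T\bs G\bs u^j=O(\eta^2)$. The target is $\bs x+\tau\bs g$ with
\begin{align*}
\tau=\frac{-\partial_jF_\eta(\bs x)}{2\,\bs g^T\bs{Gg}}\longrightarrow\infty .
\end{align*}
The motion therefore follows the edge in the limit, and it is blocked near the adjacent vertex. By Lemma~\ref{lem:cube}(a), exactly one coordinate of $B$ vanishes at that vertex, so this coordinate is deactivated. The new target tends to the adjacent vertex. It is thus positive on the new active set, and the cycle ends.
\end{proof}
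\end{lemma}

\begin{theorem}\label{thm:wolfe}
For every $\epsilon>0$, there are infinitely many odd $N$ and integer signals of length $N$, with $\poly(N)$ bits per sample, on which Wolfe's method performs at least $2^{N^{1-\epsilon}}$ major cycles.
\begin{proof}
Choose the $b_k$ so that Lemma~\ref{lem:first} applies. A grid with more values per coordinate than there are hyperplanes is not covered by them, so the $b_k$ can be rationals with $O(N\log N)$ bits.

At a vertex $\bs\sigma$, Lemma~\ref{lem:cube}(b) gives
\begin{align*}
\bs c^T\bs u^k=\theta\sigma_i\cdots\sigma_d\,2^{d-i+1}/k,\qquad k=k_i^{\sigma_i}.
\end{align*}
Let $\beta_i=1$ if this number is negative, and $\beta_i=0$ otherwise. The lags in $T_1$ differ by a factor less than two, so the least $i$ with $\beta_i=1$ gives the unique minimum. By Lemma~\ref{lem:pivot}, the next major cycle flips this $\sigma_i$. That complements $\beta_1,\dots,\beta_i$, and so lowers the integer $\sum_l\beta_l2^{l-1}$ by exactly one. Choose $\theta$ so that $\beta_d=1$ at the vertex of Lemma~\ref{lem:first}. By Lemma~\ref{lem:reduce}, Wolfe's method then performs at least $2^{d-1}$ major cycles on the signal \eqref{eq:hard}, for all small $\eta$. Since $d<N=O(d^{D/(D-1)})$, we have $d-1\geq N^{1-\epsilon}$ if $D>1/\epsilon$ and $d$ is large.

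It remains to bound the precision. These cycles are determined by strict inequalities on losses, derivatives and coefficients, evaluated at vertices of $\W$, at targets, and at the points where a vertex is deactivated. Each target is the unique solution of a linear system of size $O(N)$ whose entries are affine in $\bs r$. So is each deactivation point: it lies in the active affine hull, one given coefficient is zero, and the derivatives toward all active vertices other than the newly activated one are equal. By Cramer's rule, each inequality therefore states the positivity of an integer polynomial in $\bs r$ whose degree and coefficient length are $\poly(N)$. This bound does not depend on the number of preceding cycles.

By \eqref{eq:system}, $\bs r$ is a rational function of $\eta$ whose degree and coefficient length are also $\poly(N)$. After substitution, the nonzero roots of all numerators and denominators have modulus at least $2^{-\poly(N)}$. So all the inequalities hold at some $\eta=2^{-\poly(N)}$. At this value, $\bs r$ has $\poly(N)$ bits, and each of the polynomials is at least $2^{-\poly(N)}$. Since $\|\bs y\|_2^2=r_0\leq2^{\poly(N)}$, rounding the samples to $\poly(N)$ binary places preserves every inequality. Scaling the rounded signal to integers does not change the run.
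\end{proof}
\end{theorem}

The structure of the smoothing problem thus restricts neither the shape of the optimal set nor, apart from the loss of $\epsilon$ in the exponent, the length of Wolfe's path. Both constructions use composite lengths. By Proposition~\ref{prop:basic}, this is necessary for Theorem~\ref{thm:main}. We do not know whether Theorem~\ref{thm:wolfe} also holds for prime lengths.

\end{document}
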